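# The number of exact trust region steps needed for strongly convex discrete-time optimal control problems

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider discrete-time optimal control (DTOC) problems with horizon $N$, fixed state and control dimensions of at least two, linear dynamics with coefficients of norm at most 2, and stage costs whose Hessians lie between $I$ and $\kappa I$. Damped Newton steps halve the optimality gap of such a problem in a number of iterations independent of $N$. We determine the corresponding worst-case number for exact Euclidean trust region steps under the best deterministic radius rule. It is $\Theta(1)$ if $\kappa<2$, $\Theta(\sqrt N)$ if $\kappa=2$, and $2^{\Theta(\sqrt N)}$ if $\kappa>2$. The lower bounds cover cubic and quadratic regularization as well. Their stage costs are smooth but depend on the rule. Under a precision restriction on the rule, we also bound the third derivatives. For $\kappa>2$ the classical radius rule can need $\Omega(4^N)$ iterations.

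**Key words.** discrete-time optimal control, stagewise Newton's method, trust region method, lower bound.

## 1 Introduction

Newton's method is attractive in optimal control because a Newton step for $N$ stages costs only $O(N)$ operations [12]. For long horizons this advantage survives only if the device that enforces global convergence keeps the number of steps small. We ask whether the trust region does so.

The problems we study are

$$
\text{(P)}\qquad
\begin{array}{l}
\min\ \sum_{i=1}^{N-1}L_i(y_i,x_i)+L_N(y_N)\\
y_{i+1}=A_iy_i+B_ix_i,\quad i=1,\dots,N-1,\\
y_1=\bar y_1,
\end{array}
$$

with states $y_i\in R^{n_y}$ and controls $x_i\in R^{n_x}$. Norms are Euclidean or spectral. We say that (P) belongs to $\mathcal P(N,\kappa)$ if $\|A_i\|,\|B_i\|\le2$ and each $L_i$ is twice continuously differentiable with

$$I\preceq\nabla^2L_i\preceq\kappa I\quad\text{everywhere}.$$

Eliminating the states leaves a strongly convex function $f(x)$, with gradient $g$, Hessian $H$ and minimum $f^*$.

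Liao [9], following Coleman and Liao [6], combines Pantoja's stagewise Newton procedure with a trust region. He shows how to solve

$$\text{(SubP)}\qquad \min\ \phi_k(d):=(g^k)^Td+\tfrac12d^TH_kd,\qquad \|d\|\le\Delta_k,$$

without forming $H_k$. His pure trust region method, Algorithm I, uses the classical radius rule. Let $\rho_k$ be the ratio of actual to predicted reduction and let $0<c_1<c_2<1$. The step is accepted if $\rho_k>0$. The radius shrinks if $\rho_k\le c_1$, grows if $\rho_k\ge c_2$ and the step lies on the boundary, and otherwise stays fixed.

In Table 2 of [9], the iteration count of Algorithm I rises from 13 to 37 as $N$ goes from 10 to 50. The two methods with a line search never need more than 15 iterations. We determine how large such a difference can be on $\mathcal P(N,\kappa)$, and how much of it a better radius rule can remove.

Since $H_k\succ0$, the solution of (SubP) is a shifted Newton step [10]:

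$$x^{k+1}=x^k-(H_k+\lambda_kI)^{-1}g^k,\qquad \lambda_k\in[0,\infty].\tag{1}$$

Here $\lambda_k=\infty$ denotes a rejected step. The approximate solutions of [9] also have this form when $H_k\succ0$. In that case the subproblem solver starts at $\lambda=0$ and approaches the optimal shift from below, so it adds no eigenvector correction.

By a *shifted Newton method* we mean any deterministic rule for choosing the $\lambda_k$ in (1). The rule knows $N$, $\kappa$ and the dynamics. Before each iteration it may evaluate the $L_i$ and their first two derivatives at points of its choice. The number of these evaluations must be bounded by some function of $N$, however large. Descent is not required. Besides trust region methods, this class contains cubic regularization [11] and shifts of Levenberg–Marquardt type.

A method *halves the gap in $K$ iterations* if $f(x^k)-f^*\le\frac12(f(x^1)-f^*)$ for some $k\le K+1$. Let $K(N,\kappa)$ be the least $K$ for which some shifted Newton method does so on every problem in $\mathcal P(N,\kappa)$ from every $x^1$.

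**Theorem 1.1** *Fix $n_x,n_y\ge2$ and $\kappa\ge1$. As $N\to\infty$,*

$$
K(N,\kappa)=\begin{cases}\Theta(1)&\text{if }\kappa<2,\\ \Theta(\sqrt N)&\text{if }\kappa=2,\\ 2^{\Theta(\sqrt N)}&\text{if }\kappa>2.\end{cases}
$$

The closest earlier result is that of Karimireddy, Stich and Jaggi [8]. They prove a linear rate for damped Newton steps when the Hessian varies by at most a constant factor. On $\mathcal P(N,\kappa)$ their result gives $O(\kappa^2)$ iterations per halving, for every $N$. They also give an example in which a trust region, with a scaled model, beats a line search. Theorem 1.1 is a superpolynomial separation in the opposite direction for the unscaled model.

The oracle lower bounds of [2, 3] apply to damped Newton steps too, so they cannot give this separation. Cartis, Gould and Toint [5] construct slow nonconvex examples for Newton and trust region methods. Jiang et al. [7] prove lower bounds for two restricted families of radius rules, again on nonconvex functions. Our bound concerns strongly convex problems and all deterministic radius rules, and it is matched by an upper bound.

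Section 2 proves the upper bounds. Section 3 proves the lower bounds, gives a version with Lipschitz Hessians, and shows that Algorithm I can need $\Omega(4^N)$ iterations. Section 4 discusses the scope of the results.

## 2 Choosing the shift

The condition number of $H$ can be exponential in $N$. However, the stage structure confines its eigenvalues to few orders of magnitude. Let $G$ be the Jacobian of $(y_2,\dots,y_N)$ with respect to $x$, and put

$$M=I+G^TG,\qquad D=(N-1)(n_x\log_2\kappa+4n_y).$$

**Lemma 2.1** *At every $x$ we have $M\preceq H\preceq\kappa M$. The eigenvalues of $H$ lie in $[1,2^D]$. The number $\nu$ of intervals $[2^i,2^{i+1})$, $i=0,1,\dots$, that contain an eigenvalue satisfies $\nu\le1+\sqrt{2D}$.*

**Proof.** The first assertion follows from the chain rule, because the dynamics are linear.

Write $G=U^{-1}B$, where $B=\mathrm{diag}(B_i)$ and $U$ is block bidiagonal with identities on the diagonal and the blocks $-A_i$ below it. Then $\det U=1$, $\|U\|\le3$ and $\|B\|\le 2$. Hence

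$$\det M=\det(I+GG^T)=\det(UU^T+BB^T)\le13^{\,n_y(N-1)}.$$

Thus $\det H\le2^D$, while all eigenvalues of $H$ are at least 1. The $r$-th occupied interval contains an eigenvalue of size at least $2^{r-1}$, so $\nu(\nu-1)/2\le D$. □

Let $d_\lambda=-(H+\lambda I)^{-1}g$ and define

$$p(\lambda)=-g^Td_\lambda,\qquad h(\lambda)=d_\lambda^THd_\lambda=p(\lambda)-\lambda\|d_\lambda\|^2,\qquad R(\lambda)=p(\lambda)-\tfrac\kappa2h(\lambda).$$

By Lemma 2.1, the Hessian at any other point lies between $H/\kappa$ and $\kappa H$. Taylor's theorem therefore gives

$$f(x)-f(x+d_\lambda)\ge R(\lambda),\qquad f(x)-f^*\le\tfrac\kappa2\,p(0).\tag{2}$$

**Algorithm 1**

**Initialization.** Given $x^1$, set $k=1$ and $\mathcal S=\{0\}\cup\{2^{i+2}\kappa: i=0,\dots,\lfloor D\rfloor\}$.

**Until convergence do**

(i). Compute $d_\lambda$ and $R(\lambda)$ at $x^k$ for every $\lambda\in\mathcal S$.

(ii). Take the step (1) with a shift $\lambda_k\in\mathcal S$ that maximizes $R$. Set $k=k+1$.

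**End**

Each step solves (SubP) with $\Delta_k=\|d_{\lambda_k}\|$. An iteration uses $O(N)$ calls of Pantoja's procedure.

**Proposition 2.2** *Algorithm 1 halves the gap in $O(1)$ iterations if $\kappa<2$, in $O(\sqrt N)$ iterations if $\kappa=2$, and in $2^{O(\sqrt N)}$ iterations if $\kappa>2$.*

**Proof.** By (2) and Lemma 2.1, it suffices to find $\lambda\in\mathcal S$ such that $R(\lambda)/p(0)$ is $\Omega(1)$, $\Omega(1/\nu)$ or $2^{-O(\nu)}$, respectively.

Let $H$ have eigenvalues $\eta_l$ and orthonormal eigenvectors $o_l$. With $e_l=(o_l^Tg)^2/\eta_l$ and $q_l=\eta_l/(\eta_l+\lambda)$,

$$p(\lambda)=\sum_le_lq_l,\qquad h(\lambda)=\sum_le_lq_l^2.$$

Number the occupied intervals $r=1,\dots,\nu$ in increasing order. Let $E_r$ be the sum of the $e_l$ belonging to interval $r$, so that $p(0)=\sum_rE_r$. If interval $r$ is $[2^i,2^{i+1})$, its *associated shift* is $\lambda=2^{i+2}\kappa$. For this shift,

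$$q_l\ge\frac1{1+4\kappa}\ \text{ in interval }r,\qquad q_l\le\frac1{2\kappa}\ \text{ in intervals }1,\dots,r.\tag{3}$$

If $\kappa<2$, then $R(0)=(1-\kappa/2)p(0)$.

If $\kappa=2$, take the shift associated with the largest $E_r$. By (3),

$$R(\lambda)=\sum_le_lq_l(1-q_l)\ge\frac8{81}E_r\ge\frac{8\,p(0)}{81\,\nu}.$$

If $\kappa>2$, put $\Gamma=1+2\kappa(1+4\kappa)$ and choose $r$ to maximize $\Gamma^rE_r$. Summing geometric series gives

$$\sum_{s>r}E_s\le\frac{E_r}{\Gamma-1},\qquad p(0)\le\frac{\Gamma^\nu E_r}{\Gamma-1}.$$

For the associated shift, (3) yields $p(\lambda)\ge E_r/(1+4\kappa)$ and

$$h(\lambda)\le\frac{p(\lambda)}{2\kappa}+\frac{E_r}{\Gamma-1}\le\frac{p(\lambda)}\kappa .$$

Therefore $R(\lambda)\ge p(\lambda)/2\ge\kappa\Gamma^{-\nu}p(0)$. □

## 3 Lower bounds for DTOC problems

We first run the method on prescribed values, gradients and Hessians, and then fit stage costs to these data. Changing a Hessian locally around the query points is an idea used by Arjevani and Shamir [2], who trace the underlying observation to Nemirovsky and Yudin. Interpolation of prescribed iterates is used in [5]. We need a version that loses arbitrarily little in the curvature bounds.

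**Lemma 3.1** *Let $1<\underline b\le\sigma\le\bar b<\kappa$. Let $Z$ be a finite set of points with mutual distances at least $2\varrho$. For $z\in Z$ let $S_z$ be symmetric with $\underline bI\preceq S_z\preceq\bar bI$. Then there is a $C^\infty$ function $L$ with $I\preceq\nabla^2L\preceq\kappa I$ and*

$$L(z)=\tfrac\sigma2\|z\|^2,\qquad\nabla L(z)=\sigma z,\qquad\nabla^2L(z)=S_z\qquad(z\in Z).$$

*Moreover, $|L-\frac\sigma2\|\cdot\|^2|\le\kappa\varrho^2$ everywhere, and $\nabla^2L$ is Lipschitz with constant $C/\varrho$, where $C$ depends only on $\underline b,\bar b,\kappa$.*

**Proof.** Fix a smooth $\zeta:R\to[0,1]$ that equals 1 on $(-\infty,-1]$ and 0 on $[0,\infty)$. For $0<\epsilon\le1$ put $\chi(w)=\zeta(\epsilon\ln\|w\|)$ and $\chi(0)=1$. This function is smooth, equals 1 near the origin, and vanishes for $\|w\|\ge1$. For a constant $C_0$ depending only on $\zeta$,

$$\|\nabla\chi(w)\|\le C_0\epsilon/\|w\|,\qquad\|\nabla^2\chi(w)\|\le C_0\epsilon/\|w\|^2.$$

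Let $Q_z(w)=\frac12\chi(w)\,w^T(S_z-\sigma I)w$. By the product rule, $\nabla^2Q_z$ differs from $\chi\cdot(S_z-\sigma I)$ by at most $3C_0\kappa\epsilon$ in norm. Define

$$L(w)=\tfrac\sigma2\|w\|^2+\sum_{z\in Z}\varrho^2Q_z\big((w-z)/\varrho\big).$$

The terms of the sum vanish outside disjoint open balls. So $\nabla^2L$ is everywhere within $3C_0\kappa\epsilon$ of a convex combination of $\sigma I$ and one $S_z$. Choose $\epsilon$ with $3C_0\kappa\epsilon\le\min\{\underline b-1,\kappa-\bar b\}$. The interpolation conditions hold because $\chi=1$ near the origin, and the last two bounds follow by scaling. □

We now describe the dynamics. It suffices to treat $n_x=n_y=2$. Further components can be given zero dynamics and separate quadratic costs, and started at zero.

Let $N\ge16$ and $m=\lfloor\sqrt N\rfloor$. Split the first $m(m+1)/2$ stages into consecutive segments $J_1,\dots,J_m$ with $|J_j|=j$. Take

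$$y_{i+1}=a_iy_i+x_i,\qquad y_1=0,\tag{4}$$

where $a_i=0$ at the first stage of each segment and at all stages after $J_m$, and $a_i=2$ otherwise. This system is controllable in one step.

The states $y_{i+1}$, $i\in J_j$, depend only on the controls in $J_j$. The dependence is given by $G_j\otimes I_2$, where $G_j$ is the $j\times j$ lower triangular matrix with entries $2^{i-l}$ for $i\ge l$. The matrix $M_j=I+G_j^TG_j$ has positive entries. Its largest eigenvalue $\mu_j$ therefore has a positive unit eigenvector $u^j$.

Comparing $\|G_j\|$ with the largest entry and with the Frobenius norm of $G_j$ gives

$$1+4^{j-1}\le\mu_j\le1+\tfrac{16}9\,4^{j-1}.$$

Together with $\mu_1=2$, this implies

$$\mu_{j+1}\ge2\mu_j\qquad(j\ge1).\tag{5}$$

Next we prescribe the answers to the method's evaluations. Fix $\sigma,b_1,b_2\in(1,\kappa)$. For $0\ne v\in R^2$, let $P(v)$ be the symmetric matrix whose eigenvectors are $v$ rotated by $+45^\circ$ and by $-45^\circ$, with eigenvalues $b_1$ and $b_2$. Put $P(0)=b_1I$. At a stage point $z=(y,x)$ we report

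$$\text{value }\tfrac\sigma2\|z\|^2,\qquad\text{gradient }\sigma z,\qquad\text{Hessian }\mathrm{diag}(P(y),P(x)).\tag{6}$$

At the last stage, $z=y$ and the Hessian is $P(y)$. The reported objective is thus $f_0(x)=\frac\sigma2x^TMx$. By Lemma 3.1, any finite collection of these answers is consistent with a problem in $\mathcal P(N,\kappa)$.

Let $X$ be the space of control sequences that equal $u^j\otimes v_j$ on $J_j$, with $v_j\in R^2$, and vanish after $J_m$. On $X$,

$$f_0=\tfrac\sigma2\sum_{j=1}^m\varepsilon_j,\qquad\varepsilon_j:=\mu_j\|v_j\|^2.$$

**Lemma 3.2** *Under the answers (6), a step (1) with shift $\lambda$ maps $X$ into $X$ and multiplies $\varepsilon_j$ by $\Phi(\lambda/\mu_j)$, where*

$$\Phi(t)=\frac12\Big(1-\frac\sigma{b_1+t}\Big)^2+\frac12\Big(1-\frac\sigma{b_2+t}\Big)^2,\qquad\Phi(\infty)=1.$$

**Proof.** For $i\in J_j$, both $x_i$ and $y_{i+1}$ are positive multiples of $v_j$. Hence $P(x_i)=P(y_{i+1})=P(v_j)$. The reported reduced Hessian is therefore block diagonal, with block $M_j\otimes P(v_j)$ on $J_j$. The gradient on $J_j$ is $\sigma\mu_j\,u^j\otimes v_j$, and it vanishes after $J_m$. So the step replaces $v_j$ by

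$$v_j-\sigma\big(P(v_j)+(\lambda/\mu_j)I\big)^{-1}v_j.$$

The components of $v_j$ along the two eigenvectors of $P(v_j)$ have equal length, which gives the formula. □

Suppose now that $\kappa>2$, and fix

$$1<b_1<b_2<\sigma/2<\kappa/2.\tag{7}$$

A shift that makes substantial progress on one segment then increases $\varepsilon_j$ on all sufficiently longer segments. The next lemma shows that, with suitable weights, the losses cancel almost all of the gain. The inequality is in the spirit of Bode's sensitivity integral [4]. Logarithmic averages of contraction factors are also used for gradient stepsizes in [1].

**Lemma 3.3** *Under (7) there are constants $\tau>0$, $\theta\in[\frac34,1)$ and $C_1>0$, independent of $N$, with the following property. For $\lambda\in[0,\infty]$ let $\ell(\lambda)$ be the least $j\le m$ with $\lambda\le\tau\mu_j$, or $m+1$ if there is none. Then*

$$\sum_{j=1}^m\theta^j\ln\Phi(\lambda/\mu_j)\ \ge\ \theta^{\ell(\lambda)}-C_1\theta^m.$$

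**Proof.** We have $\Phi(0)>1$ because $b_1,b_2<\sigma/2$. We have $\Phi>0$ because $b_1\ne b_2$. Also $t\ln\Phi(t)\to-2\sigma$ as $t\to\infty$. So there are $\tau,\alpha,\beta>0$ with

$$\ln\Phi(t)\ge\alpha\quad(t\le\tau),\qquad\ln\Phi(t)\ge-\beta\tau/t\quad(t>\tau).$$

Choose $\theta\in[\frac34,1)$ so that $C_1:=\alpha/(1-\theta)\ge4\beta+1$, and write $\ell=\ell(\lambda)$.

The terms with $j\ge\ell$ sum to at least $C_1(\theta^\ell-\theta^{m+1})$. For $j<\ell$, (5) gives $\lambda/\mu_j>2^{\ell-1-j}\tau$. These terms therefore sum to at least

$$-\beta\theta^{\ell-1}\sum_{i\ge0}(2\theta)^{-i}=-\frac{2\beta\theta^\ell}{2\theta-1}\ge-4\beta\theta^\ell.$$

Adding the two bounds proves the lemma. □

**Theorem 3.4** *Let $\kappa\ge2$ and $n_x,n_y\ge2$. There is $c=c(\kappa)>0$ such that, for all large $N$ and every shifted Newton method, some problem in $\mathcal P(N,\kappa)$ with $C^\infty$ costs and some starting point have the following property. Halving the gap takes at least $c\sqrt N$ iterations if $\kappa=2$, and at least $2^{c\sqrt N}$ iterations if $\kappa>2$.*

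**Proof.** We run the method on the answers (6), and write $\varepsilon_j^k$ for the value of $\varepsilon_j$ at $x^k$.

First let $\kappa>2$ and assume (7). Choose $x^1\in X$ with $\varepsilon_j^1=\theta^j$, and put

$$W=\sum_{j=1}^m\theta^j,\qquad K=\Big\lfloor\frac{\theta^{-m}}{4C_1}\Big\rfloor.$$

Since $m\ge4$, we have $W\ge2$. Use $t\ge1+\ln t$ and Lemmas 3.2 and 3.3. For $k\le K$,

$$
\sum_j\varepsilon_j^{k+1}\ \ge\ W+\sum_j\theta^j\ln\frac{\varepsilon_j^{k+1}}{\theta^j}\ \ge\ W-\frac14+\sum_{l=1}^k\theta^{\ell(\lambda_l)}.\tag{8}
$$

The right-hand side exceeds $W/2$. Hence $f_0(x^k)>\frac12f_0(x^1)$ for all $k\le K+1$.

Now let $\kappa=2$. Take $b_1=b_2=b$ with $1<b<\sigma<2$ and $2b-\sigma\le1/m$. Then $\Phi\le1$ and

$$1-\Phi(t)=\frac{\sigma(2b-\sigma+2t)}{(b+t)^2}\le\frac2m+4\min\{t,1/t\}.$$

By (5), $\sum_j\big(1-\Phi(\lambda/\mu_j)\big)\le18$ for every $\lambda$. Thus, as in the classical ADI iteration, one shift serves only boundedly many scales. Start with all $\varepsilon_j^1=1$. Each iteration lowers $\sum_j\varepsilon_j$ by at most 18. So $f_0(x^k)>\frac12f_0(x^1)$ for $k\le K+1$, where now $K=\lceil m/36\rceil-1$.

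In either case, let $Z_i$ consist of the origin, the stage-$i$ points of $x^1,\dots,x^{K+1}$, and all points at which $L_i$ was evaluated in the first $K$ iterations. This set is finite. Lemma 3.1 gives costs $L_i$ for which (6) is correct on $Z_i$. On the resulting problem the method receives the same answers and generates the same iterates, and $f=f_0$ at these iterates. Finally, $f(0)=0$ and $\nabla f(0)=0$, so $f^*=0$. □

Theorem 1.1 follows from Proposition 2.2 and Theorem 3.4.

The answers (6) and the starting point do not depend on the method. Taking unions of the sets $Z_i$ therefore gives one problem that defeats any prescribed finite family of methods. In particular, Theorem 3.4 holds for every outcome of a randomized rule that tosses a bounded number of coins per iteration.

Theorem 3.4 gives no bound on third derivatives, since the evaluation points may be arbitrarily close together. We obtain such a bound by restricting the precision of the method. For $\Lambda\ge1$, call a shifted Newton method *$\Lambda$-limited* if, whatever answers it receives:

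(i). It obtains exact stage values, gradients and Hessians along the trajectories of its iterates. At other points it obtains only $f$, with an arbitrary error of at most $1/\Lambda$.

(ii). Its finite shifts are at most $\Lambda$.

(iii). It never moves to a point whose reported value exceeds that of $x^1$.

**Theorem 3.5** *Let $\kappa>2$ and $n_x,n_y\ge3$. There are $c,C>0$, depending only on $\kappa$, such that the following holds for all large $N$. For every $\Lambda$-limited method there are a problem in $\mathcal P(N,\kappa)$, a starting point and admissible evaluation errors for which halving the gap takes at least $2^{c\sqrt N}$ iterations. Moreover, $f(x^1)-f^*\le C$, and every $\nabla^2L_i$ is Lipschitz with constant $C\Lambda\sqrt N$.*

**Proof.** We add to (4) a third component, $y_{i+1,3}=x_{i,3}$, whose purpose is to keep the iterates apart. Assume (7) and fix $b_0\in(\sigma,\kappa)$. At the iterates we answer as in (6), with curvature $b_0$ in the third components and no cross terms. Elsewhere we report $f_0$.

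Start the first two components as before, and let all $x_{i,3}$ equal $\xi/\sqrt{2(N-1)}$, with $\xi^1=1$. The third components remain equal to one another, and

$$f_0=\frac\sigma2\Big(\xi^2+\sum_j\varepsilon_j\Big),\qquad\xi^{k+1}=(1-\omega_k)\xi^k,\qquad\omega_k=\frac\sigma{b_0+\lambda_k/2}\le\frac\sigma{b_0}<1.$$

Inequality (8) still holds, with $K=\lfloor\theta^{-m}/(4C_1)\rfloor$. Since $W-\frac14>\frac12(W+1)$, the value of $f_0$ is not halved in $K$ iterations.

By (iii), $\sum_j\varepsilon_j^{K+1}\le W+1$. Then (8) gives $\sum_{k\le K}\theta^{\ell(\lambda_k)}\le\frac54$. If $\ell(\lambda_k)\ge2$, then $\lambda_k>\tau2^{\ell(\lambda_k)-1}$ by (5). It follows that, for every $k$,

$$\omega_k\le\max\{4/3,\,4\sigma/\tau\}\,\theta^{\ell(\lambda_k)}.$$

So $\sum_{k\le K}\omega_k$ is bounded by a constant. As $\omega_k\le\sigma/b_0$, the numbers $\xi^1,\dots,\xi^{K+1}$ are bounded below by a positive constant.

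By (ii), each accepted step thus lowers $\xi$ by at least a constant times $1/\Lambda$. Every stage point contains an $x_{i,3}$ or $y_{N,3}$. Hence, at each stage, the origin and the points of distinct iterates are at mutual distances at least $2\varrho$, where $\varrho=c'/(\Lambda\sqrt N)$ and $c'>0$ is a constant. We may assume $\kappa c'^2\le1$.

Apply Lemma 3.1 to these points. It gives the Lipschitz bound, and also $|f-f_0|\le N\kappa\varrho^2\le1/\Lambda$, so the reported values are admissible. As before $f^*=0$, and $f(x^1)=\frac\sigma2(1+W)\le\sigma/(2-2\theta)$. □

For example, with $\Lambda=2^N$ the theorem rules out, for such methods, any iteration bound polynomial in $N$ and the logarithm of the Lipschitz constant.

Our last example shows that the classical radius rule is far from optimal.

**Theorem 3.6** *Let $\kappa>2$, $0<c_1<c_2<1$ and $n_x,n_y\ge2$. There is $c>0$ such that, for all large $N$ and every $\Delta_1>0$, some problem in $\mathcal P(N,\kappa)$ with time-invariant dynamics and some starting point force Algorithm I of [9], with exact subproblem solutions, to take at least $c\,4^N$ iterations to halve the gap.*

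**Proof.** Take $y_{i+1}=\mathrm{diag}(2,0)\,y_i+x_i$ and $y_1=0$. Let $\mu=\mu_{N-1}\ge4^{N-2}$ and $u=u^{N-1}$. We work in the plane

$$x_{i,1}=vu_i,\qquad x_{i,2}=\xi/\sqrt{N-1},$$

on which $(v,\xi)$ are orthonormal coordinates and $f_0=\frac12\sigma\mu v^2+\sigma\xi^2$.

Fix $\sigma\in(2,\kappa)$ and put $\delta=(\sigma-2)/4$. Define $s,w>0$ by

$$s^2+4w^2=\Delta_1^2,\qquad1+\frac{w^2}{s^2}\cdot\frac{\sigma+2\delta}\delta=\frac2{c_1+c_2}.$$

For a constant $\gamma\in(0,\frac18]$ to be chosen, let $K=\lfloor\gamma\delta\mu/(2\sigma)\rfloor$. For $k\le K+1$ put

$$\lambda_k=\delta\mu-2\sigma(k-1),\qquad \hat b_k=\frac\sigma2-\frac{\lambda_k}\mu,\qquad v^k=(-1)^kw,\qquad\xi^k=\frac{(\lambda_k+2\sigma)s}{2\sigma}.$$

Then $(1-\gamma)\delta\le\lambda_k/\mu\le\delta$ and $1<(\sigma+2)/4\le \hat b_k<\sigma$.

The $\xi^k$ are distinct and positive. So Lemma 3.1 gives stage costs that match $\frac\sigma2\|\cdot\|^2$ to first order at the origin and along these trajectories. We prescribe diagonal Hessians on the $k$-th trajectory, with $\hat b_k$ in the first components and $\sigma$ in the second. Then $f^*=0$. The plane contains $g^k$ and is invariant under $H_k$, which acts on it as $\mathrm{diag}(\hat b_k\mu,2\sigma)$.

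The step with shift $\lambda_k>0$ is $(-2v^k,-s)$. It has length $\Delta_1$, so it solves (SubP) for that radius. It leads to $(v^{k+1},\xi^{k+1})$. The actual reduction is $(\lambda_k+\sigma)s^2$, and the predicted reduction is

$$\tfrac12d^TH_kd+\lambda_k\|d\|^2=(\lambda_k+\sigma)s^2+(\sigma\mu+2\lambda_k)w^2.$$

Therefore

$$\frac1{\rho_k}=1+\frac{w^2}{s^2}\cdot\frac{\sigma+2\lambda_k/\mu}{\lambda_k/\mu+\sigma/\mu}.$$

For small $\gamma$ and large $N$, the choice of $w/s$ gives $c_1<\rho_k<c_2$ for all $k\le K$. So Algorithm I accepts all these steps and never changes its radius. Since $|v^k|$ is constant and $\xi^{K+1}\ge\frac34\xi^1$ for large $N$, we have $f(x^{K+1})\ge\frac9{16}f(x^1)$. □

## 4 Concluding remarks

For $\kappa>2$, changing the radius rule improves the worst case of the pure trust region method from $\Omega(4^N)$ to $2^{\Theta(\sqrt N)}$ iterations, and no deterministic rule does better. The exponent comes from the stage structure. The bound $\log\det H=O(N)$ allows only $O(\sqrt N)$ scales of curvature, and each scale can multiply the iteration count by a constant. All Hessians here are positive definite, so better treatment of the hard case cannot help.

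The obstruction lies in the form (1) of the step. The damped step $-H^{-1}g/\kappa$ needs one call of Pantoja's procedure. By the argument for (2), it reduces $f$ by at least $p(0)/(2\kappa)\ge(f-f^*)/\kappa^2$, which is the rate of [8]. It also attains a fraction $1/\kappa$ of the optimal model reduction. Our lower bounds therefore cannot extend to methods with arbitrary line searches, or to all steps that attain some fixed fraction of that reduction. On these problems a crude solution of (SubP) can be superpolynomially better than an exact one.

Two questions remain open. The first is whether the restrictions in Theorem 3.5 can be removed while the Lipschitz constants stay singly exponential in $N$. The second concerns the stage-dependent shifts $H+\mathrm{diag}(z)$, which Pantoja's procedure handles at no extra cost [9, Lemma 2.3]. We do not know whether they always suffice for a polynomial bound on $\mathcal P(N,\kappa)$.
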